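# A Projection Proof of the Central Limit Theorem for the Sharpe Ratio of High-Dimensional Minimum Variance Portfolios

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Glombek (2014) showed that the estimated Sharpe ratio of the global minimum variance portfolio is asymptotically normal when $d$ normal returns are observed $n+1$ times and $d/n\to c\in(0,1)$. We give a short, self-contained proof by orthogonal projection. It uses no random matrix theory, no Wishart distribution and no noncentral distribution. It requires only $n-d\to\infty$, and the mean and covariance matrix may vary arbitrarily. The limit theorems for the portfolio's variance, mean and weights follow from the same projections, as does a studentized version of the main result.

*Key words:* general asymptotics, minimum variance portfolio, orthogonal projection, Sharpe ratio

## 1. Introduction

The global minimum variance portfolio (MP) is the least risky portfolio in the theory of Markowitz (1952). Its estimated performance is too optimistic when the number $d$ of assets is comparable to the sample size $n+1$. Glombek (2014) quantifies this effect for normal returns and $d/n\to c\in(0,1)$. That analysis culminates in its theorem 13, which we call the main theorem:

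$$\sqrt n\left(\frac{\widehat{SR}_{\rm MP}}{SR_{\rm MP}}-\frac1{\sqrt{1-d/n}}\right)\Longrightarrow N(0,\nu),\qquad \nu=\frac{2SR_{\rm TP}^2-SR_{\rm MP}^2+2}{2(1-c)^2SR_{\rm MP}^2}.\tag{1}$$

Here, $SR_{\rm MP}$ and $SR_{\rm TP}$ are the Sharpe ratios of the MP and of the tangency portfolio. The original proof combines the random matrix limit theorems of Bai *et al.* (2007, 2011) with moments of the Marčenko–Pastur and inverse Wishart laws.

The shortest other route that we know starts from the exact joint law of the estimated mean and variance of the MP (Kan & Smith (2008), Bodnar & Schmid (2009)). High-dimensional limits of these estimators are given by Bodnar *et al.* (2019, 2024) and Kan *et al.* (2024), and the delta method turns such a limit into (1). On this route, the work lies in the exact law, which involves a noncentral $F$ variable. Its usual derivation conditions on the sample mean, uses the independence of sample mean and sample covariance matrix, and applies the distribution theory of inverted and partitioned Wishart matrices (Muirhead (1982), section 3.2). The regression approach of Kempf & Memmel (2006) and Frahm (2010) is more elementary, but its conditional law contains a random standard error whose size must still be determined.

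Our proof finds that size without deriving its distribution. The standard error is the reciprocal of the distance from the vector of ones to a subspace spanned by $d-1$ return series, and these can be chosen so that only one has a non-zero mean. Projecting out this series is a one-asset problem, settled by the law of large numbers. The other series are pure noise and are handled by rotation invariance. These two observations replace the Wishart theory and the noncentral law. An exact identity then replaces the delta method.

The individual devices are classical, and our contribution is the proof assembled from them. Proposition 1 is in substance the regression result just cited, and we prove it in full. Regressing a vector of ones on returns is due to Britten-Jones (1999). The ratio $B$ in the proof of proposition 2 is a form of the statistic in the test for additional information (Rao (1973)) and in the test of Gibbons *et al.* (1989). Exchanging a random subspace for a random vector is familiar from proofs of the Johnson–Lindenstrauss lemma (Dasgupta & Gupta (2003)).

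Section 2 fixes the notation and carries out the projections. Section 3 derives the limit theorems, and section 4 concludes. **The entire proof of (1) consists of propositions 1 and 2 and theorem 8.** Two lemmas which serve only the companion results are proved in Appendix A.

## 2. Preliminaries

### 2.1. Definitions and assumptions

Let $R_1,\dots,R_{n+1}\in\mathbb R^d$ be excess returns with mean $\mu$ and covariance matrix $\Sigma$. A portfolio is a vector $w$ with $w^t\mathbb 1=1$, where $\mathbb 1=(1,\dots,1)^t\in\mathbb R^d$. The MP minimizes $w^t\Sigma w$ among portfolios, and we write

$$w_{\rm MP}=\frac{\Sigma^{-1}\mathbb 1}{\mathbb 1^t\Sigma^{-1}\mathbb 1},\qquad \sigma^2_{\rm MP}=\frac1{\mathbb 1^t\Sigma^{-1}\mathbb 1},\qquad \mu_{\rm MP}=w_{\rm MP}^t\mu,$$

$$SR_{\rm MP}=\frac{\mu_{\rm MP}}{\sigma_{\rm MP}},\qquad SR_{\rm TP}=\sqrt{\mu^t\Sigma^{-1}\mu}.$$

We abbreviate

$$m=n-d,\qquad \sigma=\sigma_{\rm MP},\qquad \theta=SR_{\rm MP},\qquad \tau=\sqrt{SR_{\rm TP}^2-SR_{\rm MP}^2}.$$

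A hat indicates that $\mu$ and $\Sigma$ are replaced by

$$\hat\mu=\frac1{n+1}\sum_{i=1}^{n+1}R_i,\qquad \widehat\Sigma=\frac1n\sum_{i=1}^{n+1}(R_i-\hat\mu)(R_i-\hat\mu)^t.$$

All limits are taken as $n\to\infty$, with $d$, $\mu$ and $\Sigma$ depending on $n$. The following conditions are numbered as in Glombek (2014).

**Assumptions.**

1. The $R_i$ are independent and $N_d(\mu,\Sigma)$ distributed, $\Sigma$ is positive definite, and $2\le d<n$.
2. $d/n\to c\in(0,1)$.
3. $\mu_{\rm MP}\to a_1\in\mathbb R\setminus\{0\}$.
4. $\sigma^2_{\rm MP}$ has a finite limit, possibly zero.

Assumption 1 is in force throughout. The others are used only where stated.

### 2.2. Basic facts

Besides Slutsky's lemma, the proof of (1) uses two textbook facts.

**(G)** The law of a standard normal vector in a Euclidean space is rotation invariant. Its projections on mutually orthogonal subspaces are independent standard normal vectors in those subspaces. In particular, the squared length of its projection on a $k$-dimensional subspace is $\chi^2_k$ distributed.

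**(C)** If $V\sim\chi^2_k$ and $k\to\infty$, then $V/k\to1$ in probability and $(V-k)/\sqrt{2k}\Longrightarrow N(0,1)$.

We first put the model in a familiar canonical form. Give $\mathbb R^d$ the inner product $u^t\Sigma v$. Since $\Sigma w_{\rm MP}=\sigma^2\mathbb 1$, the vector $v_1=w_{\rm MP}/\sigma$ has unit length and orthogonal complement $\{v:v^t\mathbb 1=0\}$. Choose an orthonormal basis $v_2,\dots,v_d$ of this complement with $v_2^t\mu\ge0$ and $v_j^t\mu=0$ for $j\ge3$. Then $v_1^t\mu=\theta$, and Parseval's identity for $\Sigma^{-1}\mu$ gives $v_2^t\mu=\tau$.

Let $X$ be the matrix with rows $R_i^t$, and let $e=(1,\dots,1)^t\in\mathbb R^{n+1}$. Then

$$Xv_1=\theta e+g_1,\qquad Xv_2=\tau e+g_2=:x,\qquad Xv_j=g_j\quad(j\ge3),$$

where $g_1,\dots,g_d$ are independent standard normal vectors in $\mathbb R^{n+1}$. In this space, with its usual inner product, define

$$H=\operatorname{span}(x,g_3,\dots,g_d),\qquad L=H+\mathbb Re,\qquad D=\operatorname{dist}(e,H).$$

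Almost surely, $e,g_1,\dots,g_d$ are linearly independent. Hence $\dim L=d$, $D>0$, and $\widehat\Sigma$ is regular.

**Proposition 1.** *There are $Z\sim N(0,1)$ and $Q\sim\chi^2_{m+1}$ such that $Z,Q,D$ are independent and*

$$\hat\mu_{\rm MP}=\sigma\left(\theta+\frac ZD\right),\qquad \hat\sigma^2_{\rm MP}=\sigma^2\,\frac Qn.$$

*Proof.* For fixed $w$, the minimum of $\|Xw-ae\|^2$ over $a\in\mathbb R$ is $nw^t\widehat\Sigma w$, attained at $a=w^t\hat\mu$. The minimum over all $a$ and all portfolios $w$ is therefore $n\hat\sigma^2_{\rm MP}$, attained with $a=\hat\mu_{\rm MP}$.

As $w$ runs through the portfolios, $Xw/\sigma$ runs through $\theta e+g_1+H$. Thus, for some $h\in H$, the vector

$$g_1+(\theta-\hat\mu_{\rm MP}/\sigma)e+h$$

is the shortest element of $g_1+L$, that is, the projection of $g_1$ on $L^\perp$. Its squared length is $Q:=n\hat\sigma^2_{\rm MP}/\sigma^2$.

Let $r\in L$ be the component of $e$ orthogonal to $H$, so that $r^te=\|r\|^2=D^2$. The displayed vector is orthogonal to $r$, which gives $\hat\mu_{\rm MP}/\sigma-\theta=Z/D$ with $Z:=r^tg_1/D$. Now condition on $g_2,\dots,g_d$, which fixes $r$, $D$ and $L$. Apply (G) to $g_1$ and the orthogonal subspaces $\mathbb Rr$ and $L^\perp$, whose dimensions are $1$ and $m+1$. □

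It remains to find the size of $D$.

**Proposition 2.** *If $m\to\infty$, then $(1+\tau^2)D^2/m\to1$ in probability.*

*Proof.* We first project out $x$. Let $r_0$ be the component of $e$ orthogonal to $x$. Both $\|r_0\|/\|e\|$ and $\operatorname{dist}(x,\mathbb Re)/\|x\|$ equal the sine of the angle between $e$ and $x$. Since $x=\tau e+g_2$, it follows that

$$A:=\frac{(1+\tau^2)\|r_0\|^2}{n}=\frac{\operatorname{dist}(g_2,\mathbb Re)^2/n}{\|\tau e+g_2\|^2/\big((n+1)(1+\tau^2)\big)}.\tag{2}$$

The numerator on the right is distributed as $\chi^2_n/n$. Let $\bar g\sim N(0,1/(n+1))$ be the average entry of $g_2$. Expanding the square and using $2\tau\le1+\tau^2$, we see that the denominator differs from $1$ by at most

$$|\bar g|+\left|\frac{\|g_2\|^2}{n+1}-1\right|.\tag{3}$$

Hence $A\to1$ in probability, however $\tau$ varies.

Next we project out the noise. Condition on $x$. The projections of $g_3,\dots,g_d$ on the $n$-dimensional space $x^\perp$ span a subspace $K$ of dimension $d-2$, and $D=\operatorname{dist}(r_0,K)$. By (G), the law of $K$ is invariant under rotations of $x^\perp$. So $\operatorname{dist}(u,K)^2/\|u\|^2$ has the same law for every non-zero $u\in x^\perp$. We may therefore replace $u=r_0$ by a standard normal vector in $x^\perp$ which is independent of $K$. By (G) again,

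$$B:=\frac{D^2}{\|r_0\|^2}\overset{\rm d}=\frac UV,\qquad U\sim\chi^2_{m+2},\quad V\sim\chi^2_n.\tag{4}$$

Applying (C) to $U$ and $V$ separately, which requires no independence, gives $nB/m\to1$ in probability. Finally, $(1+\tau^2)D^2/m=A\cdot nB/m$. □

The reader who wants only (1) can now turn to section 3.4. The next two lemmas are used for studentization and for almost sure limits.

**Lemma 3.** *We have $n/D^2=n/(n+1)+\hat\tau^2$. Consequently, $1\le(1+\hat\tau^2)D^2/n\le1+1/n$.*

*Proof.* This is shown in Appendix A1. □

**Lemma 4.** *The following hold regardless of the dependence between different values of $n$.*

*(a) If $V_n\sim\chi^2_{k_n}$ with $k_n\le n+1$, then $(V_n-k_n)/n\to0$ almost surely.*

*(b) Under assumption 2, the convergence in proposition 2 is almost sure.*

*Proof.* This is shown in Appendix A2. □

## 3. Inference under $(n,d)$-asymptotics

### 3.1. Inference for the variance

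The first result comprises theorems 4 and 5 of Glombek (2014).

**Theorem 5.** *Under assumption 2,*

$$\frac{\hat\sigma^2_{\rm MP}}{\sigma^2_{\rm MP}}\xrightarrow{\text{a.s.}}1-c,\qquad \sqrt n\left(\frac{\hat\sigma^2_{\rm MP}}{\sigma^2_{\rm MP}}-\Big(1-\frac dn\Big)\right)\Longrightarrow N\big(0,2(1-c)\big).$$

*Proof.* By proposition 1, the two quantities are $Q/n$ and $(Q-m)/\sqrt n$. Apply lemma 4(a) and (C). □

### 3.2. Inference for the mean

Part (a) of the next result is theorem 8 of Glombek (2014). Part (b) is a corrected form of theorem 7 there.

**Theorem 6.** *(a) Under assumption 2,*

$$\sqrt n\,\frac{\hat\mu_{\rm MP}-\mu_{\rm MP}}{\sqrt{\hat\sigma^2_{\rm MP}(1+\hat\mu^t\widehat\Sigma^{-1}\hat\mu)-\hat\mu^2_{\rm MP}}}\Longrightarrow N\left(0,\frac1{1-c}\right).$$

*(b) If assumptions 2–4 hold and $\sigma^2\tau^2=o(n/\log n)$, then $\hat\mu_{\rm MP}\to a_1$ almost surely.*

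*Proof.* (a) The expression under the root in the denominator is $\hat\sigma^2_{\rm MP}(1+\hat\tau^2)$. By proposition 1, the statistic equals

$$Z\,\sqrt{\frac nQ}\,\sqrt{\frac n{(1+\hat\tau^2)D^2}}.$$

The second factor tends to $(1-c)^{-1/2}$, and the third tends to $1$ by lemma 3.

(b) Since $\mathbb P(|Z|>2\sqrt{\log n})\le2n^{-2}$, the Borel–Cantelli lemma and lemma 4(b) give, almost surely,

$$(\hat\mu_{\rm MP}-\mu_{\rm MP})^2=\frac{\sigma^2Z^2}{D^2}=O\left(\frac{\sigma^2(1+\tau^2)\log n}n\right)\longrightarrow0.\qquad\square$$

The growth condition in (b) is absent from theorems 7 and 12 of Glombek (2014), but both need some condition of this kind. Take $\Sigma=I$ and $\mu=\mathbb 1+n^2(1,-1,0,\dots,0)^t$, with $d/n\to c\in(0,1)$. Then $\mu_{\rm MP}=1$ and $\sigma^2=1/d$, so assumptions 1–4 hold. However, $\tau^2=2n^4$, and propositions 1 and 2 show that $|\hat\mu_{\rm MP}|\to\infty$ in probability.

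The condition is mild. We have $\sigma^2\tau^2=\mu_{\rm MP}(\mu_{\rm TP}-\mu_{\rm MP})$, where $\mu_{\rm TP}=\mu^t\Sigma^{-1}\mu/\mathbb 1^t\Sigma^{-1}\mu$. It therefore suffices that $\mu_{\rm TP}$ has a finite limit, as Glombek (2014) supposes when discussing (1).

### 3.3. Inference for the portfolio weights

Theorems 9 and 10 of Glombek (2014) concern

$$W=\frac{(\hat w_{\rm MP}-w_{\rm MP})^t\widehat\Sigma(\hat w_{\rm MP}-w_{\rm MP})}{\hat\sigma^2_{\rm MP}}.$$

**Theorem 7.** *Under assumption 2,*

$$W\xrightarrow{\text{a.s.}}\frac c{1-c},\qquad \sqrt n\left(W-\frac{d/n}{1-d/n}\right)\Longrightarrow N\left(0,\frac{2c}{(1-c)^3}\right).$$

*Proof.* Since $\widehat\Sigma\hat w_{\rm MP}=\hat\sigma^2_{\rm MP}\mathbb 1$, we have

$$W=\frac{w_{\rm MP}^t\widehat\Sigma w_{\rm MP}}{\hat\sigma^2_{\rm MP}}-1=\frac{\operatorname{dist}(g_1,\mathbb Re)^2}Q-1=\frac{Q'}Q,$$

where $Q'$ is the squared length of the projection of $g_1$ on $L\cap e^\perp$. By (G), applied given $L$, the variable $Q'$ is $\chi^2_{d-1}$ distributed and independent of $Q$. Lemma 4(a) gives the first limit. Moreover,

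$$\sqrt n\left(\frac{Q'}Q-\frac dm\right)=\frac nQ\left(\frac{Q'-d}{\sqrt n}-\frac dm\,\frac{Q-m}{\sqrt n}\right).$$

By (C), this has a centred normal limit with variance $(1-c)^{-2}\big(2c+2c^2/(1-c)\big)=2c/(1-c)^3$. □

### 3.4. Inference for the Sharpe ratio

The variance $\nu$ in (1) depends on $n$ through the parameters. We therefore prove a standardized statement, which does not require $\nu$ to converge. Put

$$\widetilde{SR}=\sqrt{1-d/n}\;\widehat{SR}_{\rm MP},\qquad \omega^2=1+SR^2_{\rm TP}-\tfrac12SR^2_{\rm MP}=1+\tau^2+\tfrac12\theta^2.$$

**Theorem 8.** *If $n-d\to\infty$, then, for arbitrary sequences of $\mu$ and $\Sigma$,*

$$T:=\frac{\sqrt{n-d}\,\big(\widetilde{SR}-SR_{\rm MP}\big)}\omega\Longrightarrow N(0,1).$$

*In particular, under assumptions 2 and 3, the left side of (1) divided by $\sqrt\nu$ converges weakly to $N(0,1)$. If $\nu$ has a finite limit, the left side itself converges weakly to $N(0,\lim\nu)$.*

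*Proof.* Proposition 1 gives $\widetilde{SR}=\sqrt{m/Q}\,(\theta+Z/D)$. Set

$$Y=\sqrt2\big(\sqrt m-\sqrt Q\big),\qquad \alpha=\frac{\sqrt{1+\tau^2}}\omega,\qquad \beta=\frac\theta{\sqrt2\,\omega}.$$

Then $\alpha^2+\beta^2=1$, and we have the identity

$$T=\sqrt{\frac mQ}\left(\alpha Z\sqrt{\frac m{(1+\tau^2)D^2}}+\beta Y\right).\tag{5}$$

The variable $Y$ is independent of $Z$, and (C) gives

$$Y=\frac{m-Q}{\sqrt{2m}}\cdot\frac2{1+\sqrt{Q/m}}\Longrightarrow N(0,1).$$

Both square roots in (5) tend to $1$ in probability, by (C) and proposition 2. Every subsequence has a further subsequence along which $(\alpha,\beta)$ converges to a point of the unit circle. Along it, $T\Longrightarrow N(0,1)$ by Slutsky's lemma. Hence the whole sequence has this limit.

Under assumption 3, $\theta$ is eventually non-zero and of constant sign. The left side of (1) equals $\omega T/\big((1-d/n)\theta\big)$, while $\nu=\omega^2/\big((1-c)\theta\big)^2$. This proves the remaining assertions. □

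The first assertion also covers $c=0$, the case $c=1$ with $n-d\to\infty$, and Sharpe ratios which vanish or diverge. Under the conditions of theorem 6(b), theorems 5 and 6 further give $\widehat{SR}_{\rm MP}/SR_{\rm MP}\to(1-c)^{-1/2}$ almost surely. This is the corrected form of theorem 12 of Glombek (2014).

That paper leaves the estimation of the variance in (1) to future work. Estimators of the underlying parameters are studied by Kan & Smith (2008) and Bodnar *et al.* (2024). In the generality of theorem 8, a rescaled plug-in estimator suffices.

**Corollary 9.** *If $n-d\to\infty$, then, for arbitrary sequences of $\mu$ and $\Sigma$,*

$$\frac{\sqrt n\,\big(\widetilde{SR}-SR_{\rm MP}\big)}{\hat\omega}\Longrightarrow N(0,1),\qquad \hat\omega^2=1+\widehat{SR}_{\rm TP}^2-\tfrac12\widehat{SR}_{\rm MP}^2.$$

*Proof.* Since $\widetilde{SR}/\omega=\sqrt2\,\beta+T/\sqrt m$, we have

$$\frac{m\hat\omega^2}{n\omega^2}=\alpha^2\,\frac{m(1+\hat\tau^2)}{n(1+\tau^2)}+\left(\beta+\frac T{\sqrt{2m}}\right)^2.$$

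By lemma 3, proposition 2 and theorem 8, this equals $\alpha^2+\beta^2+o_{\mathbb P}(1)=1+o_{\mathbb P}(1)$. Divide $T$ by the square root of this quantity. □

## 4. Conclusion

The limit law (1) follows from three projections. Regressing the MP's returns on a constant and the zero-cost return series produces one normal and one $\chi^2$ variable. Projecting out the single zero-cost series with non-zero mean produces the factor $1+\tau^2$. Projecting out the remaining noise reduces the effective sample size from $n$ to $n-d$. No step inverts a random matrix, and the only limit theorems needed are the classical ones for sums of independent, identically distributed variables. Normality enters through (G), and we make no claim for other return distributions.

## Appendix A: Proofs

### A1. Proof of lemma 3

Since $H=\{Xv:v^t\mathbb 1=0\}$, the number $D^2$ is the minimum of

$$\|e-Xv\|^2=(n+1)(1-v^t\hat\mu)^2+nv^t\widehat\Sigma v$$

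subject to $v^t\mathbb 1=0$. Construct the basis of section 2.2 from $(\hat\mu,\widehat\Sigma)$ in place of $(\mu,\Sigma)$, and let $t_2,\dots,t_d$ be the coordinates of $v$ in it. The right side becomes

$$(n+1)(1-\hat\tau t_2)^2+n\sum_{j=2}^dt_j^2,$$

whose minimum is $\big(1/(n+1)+\hat\tau^2/n\big)^{-1}$. This proves the identity. The bounds follow because $(1+\hat\tau^2)/\big(n/(n+1)+\hat\tau^2\big)$ lies between $1$ and $1+1/n$. □

### A2. Proof of lemma 4

(a) The fourth central moment of $\chi^2_k$ is $12k(k+4)$. For each $\delta>0$, Markov's inequality gives

$$\mathbb P(|V_n-k_n|>\delta n)=O(n^{-2}),\tag{6}$$

and the Borel–Cantelli lemma applies.

(b) Apply (a) to $\operatorname{dist}(g_2,\mathbb Re)^2\sim\chi^2_n$, $\|g_2\|^2\sim\chi^2_{n+1}$ and $(n+1)\bar g^2\sim\chi^2_1$. By (2) and (3), $A\to1$ almost surely.

Now fix $\varepsilon>0$. Since $m/n\to1-c>0$, there is a $\delta>0$ such that, for large $n$, the bounds $|U-(m+2)|\le\delta n$ and $|V-n|\le\delta n$ imply $|nU/(mV)-1|\le\varepsilon$. By (4) and (6),

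$$\mathbb P(|nB/m-1|>\varepsilon)=O(n^{-2}).$$

The Borel–Cantelli lemma gives $nB/m\to1$ almost surely, and hence $A\cdot nB/m\to1$ almost surely. □
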